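\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Accelerating Gradient Descent by Adaptive Langevin Noise:\\ A Step-Size Threshold at $1/\sqrt d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
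\maketitle

\begin{abstract}
The fastest version of Sang and Liu's adaptive gradient Langevin dynamics (AGLD) is gradient descent with a constant step size $\eta$, plus centered Gaussian noise whose diagonal covariance is computed from past gradients. We determine what the best rule for choosing this covariance achieves on non-convex functions with $M$-Lipschitz gradient and Lipschitz Hessian. Up to logarithmic factors, the answer changes at $\eta M=d^{-1/2}$. Below this threshold, the noise can steer the iterate to any point in polylogarithmically many steps. It then finds an $\epsilon$-second-order stationary point in $\tilde O(\epsilon^{-7/4})$ iterations, with no momentum term. Above the threshold, every rule needs $\Omega(1/(\eta\epsilon^2))$ iterations, even if it knows the objective. At the usual step size and in high dimension, the exact complexity is $\Theta(\log^2 d/\epsilon^2)$, and constant isotropic noise attains it.
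\end{abstract}

\section{Introduction}

{\bf Background and motivation:}
A simple way to keep gradient descent away from the saddle points of $f:\mathbb R^d\to\mathbb R$ is to add noise:
\begin{align}\label{eq:gd}
\x_{k+1}=\x_k-\eta\nabla f(\x_k)+\bxi_k .
\end{align}
With isotropic perturbations, this iteration reaches an $\epsilon$-second-order stationary point in $O(\log^4(d/\epsilon)/\epsilon^2)$ steps \cite{jin17}. Sang and Liu \cite{sang} proposed to shape the noise using the gradient history. Their framework has one exponent $\alpha$ that adapts the drift and another, $\beta$, that adapts the noise. They state their best rate, $\tilde O(\log d/\epsilon^2)$, for $\alpha=0$ and $\beta=1$. With full gradients this is (\ref{eq:gd}) with
\begin{align}\label{eq:agld}
\bxi_k\sim N(\mathbf 0,\,2\eta\sigma^2\mathbf D_{k-1}^{-\beta}),
\end{align}
where the diagonal matrix $\mathbf D_{k-1}$ accumulates squared gradient coordinates and a regularizer.

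The drift in this version is that of plain gradient descent, so any gain has to come from the covariance. Formula (\ref{eq:agld}) is only one possible choice. We ask how fast (\ref{eq:gd}) can be under the {\em best} history-dependent choice of a diagonal covariance.

{\bf Our approach and contributions:}
A kick of norm $r$ with independent signs has two effects on a linear functional that is spread evenly over all coordinates. It moves the functional directly by about $r/\sqrt d$. It also changes the next gradient, which can move the functional by as much as $\eta Mr$. The algorithm controls the first effect and the objective controls the second. We show that the larger of the two decides the complexity.

\begin{list}{\labelitemi}{\leftmargin=1em}
\item If $\eta M\sqrt d\le c/\log^2(8d)$, diagonal Gaussian noise can move the iterate to any prescribed point, to any inverse-polynomial accuracy, in polylogarithmically many steps. The rule uses only gradients at past iterates. As a result, (\ref{eq:gd}) attains the accelerated rate $\tilde O(\epsilon^{-7/4})$.

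\item If $\eta M\sqrt d$ exceeds the square root of a logarithm, there is one explicit function on which every diagonal rule needs $\Omega(1/(\eta\epsilon^2))$ iterations. The variances may be arbitrarily large, and the rule may know the function.

\item For $\eta\asymp1/M$ and large $d$, the lower bound rises to $\Omega(\log^2d/\epsilon^2)$, and constant isotropic noise matches it. At this step size, therefore, no diagonal rule achieves $\tilde O(\log d/\epsilon^2)$, and adaptation gains at most a constant factor in the worst case.
\end{list}
We prove the first two results for noise with $n$ independent blocks, where the threshold is $\eta M=n^{-1/2}$. In particular, a full covariance matrix gives acceleration at a dimension-free step size.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:frame} defines the algorithms. Section~\ref{sec:main} states the results and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

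\section{Related work}\label{sec:related}

Methods that search for negative curvature or use momentum find second-order stationary points with $\tilde O(\epsilon^{-7/4})$ gradients or Hessian-vector products \cite{agarwal,carmon,neon2,zhangli}. Zhang et al.\ \cite{zhang26} recently showed that the exponent $7/4$ is optimal among randomized first-order methods, already for first-order stationarity. A logarithmic dependence on $d$ is also necessary \cite{simchowitz}. Such oracle lower bounds apply to accelerated methods too, so they cannot separate (\ref{eq:gd}) from them.

For iteration (\ref{eq:gd}), Ge et al.\ \cite{ge} proved a bound polynomial in $d$, and Jin et al.\ \cite{jin17,jin21} reduced the dependence to $\log^4d$. Besides \cite{sang}, history-dependent perturbations appear in \cite{guo} and adaptive preconditioners in \cite{staib}. None of these bounds improves on $\epsilon^{-2}$. Lower bounds are known for noiseless gradient descent \cite{cartis}, and for stochastic gradient descent when the adversary chooses the noise \cite{drori}. Here the algorithm chooses it. Table~\ref{tbl} compares the rates.

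Several of our tools come from elsewhere. Stabilization by multiplicative noise is classical \cite{khas,mao}. Repeating a maneuver with corrections from the previous attempt is the idea of iterative learning control \cite{arimoto}. Peres, Popov and Sousi \cite{peres} showed that an adaptive choice among centered step distributions can make a random walk recurrent in any dimension. Our hard function exploits the known drift of noisy gradient methods toward flatter regions \cite{blanc}. The outer algorithm in Appendix~\ref{app:acc} combines Chebyshev curvature search \cite{neon2} with regularized Newton steps \cite{royer}. Appendix~\ref{app:iso} refines the coupling argument of \cite{jin17,jin21}.

\begin{table}[t]
\centering\small
\caption{Iterations to reach an $\epsilon$-second-order stationary point. The smoothness constants and the initial gap equal one, and $d$ is at least a large power of $1/\epsilon$.}\label{tbl}
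\begin{tabular}{lll}
\hline
Method & Reference & Complexity\\
\hline
Curvature search or momentum & \cite{neon2,zhangli} & $\tilde O(\log d/\epsilon^{7/4})$\\
Any randomized first-order method & \cite{zhang26} & $\Omega(1/\epsilon^{7/4})$\\
\hline
(\ref{eq:gd}), isotropic noise & \cite{jin17} & $O(\log^4d/\epsilon^2)$\\
(\ref{eq:gd}), rule (\ref{eq:agld}) & stated in \cite{sang} & $\tilde O(\log d/\epsilon^2)$\\
(\ref{eq:gd}), best diagonal rule, $\eta\asymp1$ & {\bf this paper} & $\Theta(\log^2d/\epsilon^2)$\\
(\ref{eq:gd}), best diagonal rule, $\eta\ge C\sqrt{\log d/d}$ & {\bf this paper} & $\tilde\Theta(1/(\eta\epsilon^2))$\\
(\ref{eq:gd}), best diagonal rule, $\eta\le c/(\sqrt d\log^2d)$ & {\bf this paper} & $O(\log^5d/\epsilon^{7/4})$\\
(\ref{eq:gd}), best full covariance, $\eta\le c$ & {\bf this paper} & $O(\log^3d/\epsilon^{7/4})$\\
\hline
\end{tabular}
\end{table}

\section{The adaptive noise framework}\label{sec:frame}

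{\bf Notation:} Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. The $d$ coordinates are partitioned into $n$ nonempty blocks, and $[\bv]_b$ is the $b$-th block of $\bv$. The letters $c,C$ denote positive absolute constants that may change between occurrences. In our own bounds, $\tilde O$ and $\tilde\Theta$ hide powers of logarithms of the problem parameters.

We run (\ref{eq:gd}) from $\x_0=\mathbf 0$ with a constant step size $\eta$. The upper bounds use the first class of rules below, and the lower bounds hold for the second.

\begin{definition}
A {\em Gaussian rule} draws $\bxi_k\sim N(\mathbf 0,\bm\Sigma_k)$ given the past. The matrix $\bm\Sigma_k$ is block diagonal, and is computed from $\x_0,\dots,\x_k$, the gradients at these points, and private randomness. A {\em symmetric rule} may draw $\bxi_k$ from any law that depends on $f$ and the past, provided that this law is unchanged when any one block is negated.
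\end{definition}

Every Gaussian rule is symmetric. For $n=d$, the Gaussian rules include (\ref{eq:agld}) with any parameters, and Langevin dynamics with any adaptive temperature. The symmetric rules also include the perturbations of \cite{ge,jin17}. Some condition beyond zero mean is needed, since a centered two-point law can hit any target with probability arbitrarily close to one.

Algorithm~\ref{alg} is a Gaussian rule that moves the iterate to a target $\z$. Each pass uses the gradients from the previous pass to plan a descent path that ends at $\z$. The noise then multiplies each block of the distance to this path by a factor $1+\sigma e$. This factor has mean one, but its fractional moments are below one, so the distance typically shrinks.

\begin{algorithm}[ht]
\caption{Steering by Gaussian noise}\label{alg}
\begin{algorithmic}
\REQUIRE Current iterate $\x$, target $\z$, parameters $\sigma,T,J$. Set $\bar\x_0=\dots=\bar\x_T=\x$.
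\FOR{pass $=1,\dots,J$}
\STATE 1. Set $\x_0=\bar\x_T$, and $\z_j=\z+\eta\sum_{i=j}^{T-1}\nabla f(\bar\x_i)$ for $0\le j\le T$.
\STATE 2. For $j=0,\dots,T-1$, let $\bv_j=\x_j-\eta\nabla f(\x_j)-\z_{j+1}$ and take step (\ref{eq:gd}) with
\[
[\bxi_j]_b=\sigma e_{j,b}[\bv_j]_b,\qquad e_{j,b}\sim N(0,1)\ \text{fresh and independent}.
\]
\STATE 3. Store $\bar\x_j=\x_j$ for $0\le j\le T$, together with the gradients.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main theoretical results}\label{sec:main}

\subsection{Convergence analysis}

\begin{assumption}\label{ass}
The gradient of $f$ is $M$-Lipschitz, its Hessian is $\rho$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$.
\end{assumption}

We normalize $M=\rho=1$. The general statements follow by substituting $(\eta M,\ \rho\epsilon/M^2,\ \rho^2\Delta/M^3)$ for $(\eta,\epsilon,\Delta)$. Throughout, $0<\eta\le1$ and $0<\epsilon\le\min\{\epsilon_0,\Delta\}$, where $\epsilon_0$ is a small absolute constant. We write
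\[
\iota_m=\log\big(8m(1+\Delta)/\epsilon\big).
\]

\begin{theorem}\label{thm:steer}
Let $\nabla f$ be $1$-Lipschitz and $\eta\sqrt n\le c/\log^2(8n)$. For every $\omega\in(0,1)$ there are $\sigma,T,J$, depending only on $n$ and $\omega$, with $TJ\le C\log^2(8n)\log^2(2n/\omega)$ and the following property. For all $\x$ and $\z$, with probability at least $1-\omega$, Algorithm~\ref{alg} ends within distance $\omega(\|\x-\z\|+\|\nabla f(\x)\|)$ of $\z$.
\end{theorem}

We make two remarks. i) The theorem lets (\ref{eq:gd}) query gradients at points of its choice, with inverse-polynomial error and polylogarithmic overhead. ii) The guarantee has to be in probability. For quadratic $f$, the mean of $\x_k$ follows noiseless gradient descent exactly, so typical success is balanced by rare large excursions.

A step size that is larger by logarithmic factors removes this ability.

\begin{theorem}\label{thm:first}
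Let $\eta\sqrt n\ge C\sqrt{\iota_n}$. There is an $f$ satisfying Assumption~\ref{ass} such that under every symmetric rule, with probability at least $0.9$, we have $\|\nabla f(\x_k)\|>\epsilon$ for all $k\le c\Delta/(\eta\epsilon^2)$.
\end{theorem}

Noiseless gradient descent reaches gradient norm $\epsilon$ within $2\Delta/(\eta\epsilon^2)$ steps. Above the threshold, no rule improves this guarantee by more than a constant factor.

\subsection{Saddle point escape time analysis}

\begin{definition}
A point $\x$ is an {\em $\epsilon$-second-order stationary point} ($\epsilon$-SOSP) if $\|\nabla f(\x)\|\le\epsilon$ and $\nabla^2f(\x)\succeq-\sqrt\epsilon\,\I$.
\end{definition}

\begin{theorem}\label{thm:acc}
Let $\eta\sqrt n\le c/\log^2(8n)$. There is a Gaussian rule that, for every $f$ satisfying Assumption~\ref{ass}, visits an $\epsilon$-SOSP within $C\Delta\epsilon^{-7/4}\iota_d^3\log^2(8n)$ iterations with probability at least $0.9$.
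\end{theorem}

Far above the threshold, saddle points cost a further squared logarithm.

\begin{theorem}\label{thm:second}
Let $\eta\sqrt n\ge C\sqrt{\iota_n}$, and put $\Xi=\eta\sqrt n\,\epsilon^{3/2}/(\Delta\sqrt{\iota_n})$. There is an $f$ satisfying Assumption~\ref{ass} such that under every symmetric rule, with probability at least $0.9$, no $\x_k$ with $k\le c\Delta\log^2(2+\Xi)/(\eta\epsilon^2)$ is an $\epsilon$-SOSP.
\end{theorem}

The square is the correct power.

\begin{proposition}\label{prop:iso}
There is a $\sigma=\sigma(d,\eta,\epsilon)$ such that, for every $f$ satisfying Assumption~\ref{ass}, iteration (\ref{eq:gd}) with independent $\bxi_k\sim N(\mathbf 0,\sigma^2\I)$ visits an $\epsilon$-SOSP within $C\Delta\log^2(8d/(\eta\epsilon))/(\eta\epsilon^2)$ iterations with probability at least $0.9$.
\end{proposition}

Together these results answer the question of the introduction.

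\begin{theorem}\label{thm:all}
Let $n=d$. Let $N$ be the least number of iterations within which some Gaussian rule visits an $\epsilon$-SOSP with probability at least $0.9$ for every $f$ satisfying Assumption~\ref{ass}.
\begin{list}{\labelitemi}{\leftmargin=1em}
\item If $\eta\le c/(\sqrt d\log^2(8d))$, then $N\le C\Delta\iota_d^5/\epsilon^{7/4}$.
\item If $\eta\ge C\sqrt{\iota_d/d}$, then $c\Delta/(\eta\epsilon^2)\le N\le C\Delta\iota_d^2/(\eta\epsilon^2)$.
\item If $\eta\ge d^{-1/4}$ and $d\ge((1+\Delta)/\epsilon)^{12}$, then $N=\Theta\big(\Delta\log^2d/(\eta\epsilon^2)\big)$.
\end{list}
\end{theorem}

We close with three remarks. i) The exponent $7/4$ in the first case matches the oracle lower bound of \cite{zhang26}. ii) The lower bounds also cover the increasing-batch method of \cite{sang} with $\alpha=0$, since all sample functions may equal $f$. iii) Fix $\eta$ and $\epsilon$ and let $d\to\infty$. The third case shows that the rate $\tilde O(\log d/\epsilon^2)$ in \cite{sang} cannot hold for reaching an $\epsilon$-SOSP with constants that depend only on $M,\rho,\Delta$. That paper also assumes that $f$ itself is Lipschitz. Our examples can be made Lipschitz, though only with a large constant (see the end of Appendix~\ref{app:first}).

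\section{Conclusion}\label{sec:conc}

The value of adapting a diagonal Langevin noise depends on $\eta M\sqrt d$. When this number is small, adaptation gives the accelerated rate. When it is large, adaptation cannot improve the worst-case rate of gradient descent. The steering rule shows what is possible within (\ref{eq:gd}). It is not meant as a practical method, and we have not optimized constants. Our results do not cover the logarithmic window around the threshold, steering with stochastic gradients, or a preconditioned drift ($\alpha>0$).

\appendix

\section{Preliminaries}

We first prove three lemmas. Symbols introduced within a proof are local to it, except that Appendix~\ref{app:second} continues Appendix~\ref{app:first}.

\begin{lemma}\label{lem:bet}
Let $\ell\ge2$, $p=1-1/\ell$, $\sigma^2=1/(288\ell)$ and $\kappa=10^{-4}\ell^{-2}$. If $e\sim N(0,1)$, then $\E|1+\sigma e|^p\le1-\kappa$.
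\end{lemma}
\begin{proof}
For all real $t$,
\[
|1+t|^p\le1+pt-\frac{t^2}{16\ell}+3t^4 .
\]
For $|t|\le1$ this follows from Taylor's theorem, because the second derivative of $(1+t)^p$ is at most $-1/(8\ell)$ on $(-1,1]$. For $|t|>1$, the number $1+|t|$ lies between the two sides. Taking $t=\sigma e$ gives $\E|1+\sigma e|^p\le 1-\sigma^2/(16\ell)+9\sigma^4=1-1/(9216\ell^2)$.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $\bu_0,\dots,\bu_4$ be fixed vectors with $\|[\bu_i]_b\|^2\le10/n$ for all $i,b$. For $K\ge1$ and $S>0$, put
\[
\theta=\frac{\sqrt{20\log(200K)}}{\eta\sqrt n},\qquad E_k=\eta\min\{\|\bxi_k\|,\|\bxi_k\|^2/S\}.
\]
Under any symmetric rule, with probability at least $0.9$, for all $i$ and all $0\le j\le k<K$,
\begin{align}\label{eq:good}
|\ip{\bu_i}{\bxi_k}|\le\theta\eta\|\bxi_k\|,\qquad
\Big|\sum_{l=j}^k\ip{\bu_i}{\bxi_l}\Big|\le\theta\Big(S+\sum_{l=j}^kE_l\Big).
\end{align}
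\end{lemma}
\begin{proof}
Without changing the law of the process, we may generate $\bxi_k$ by drawing a vector from its conditional law and then multiplying the blocks by fresh uniform signs. Let $\mathcal G_k$ contain everything drawn before these signs. Then $\|\bxi_k\|$ is $\mathcal G_k$-measurable. Since $\cosh t\le e^{t^2/2}$,
\[
\E\big[\exp(a\ip{\bu_i}{\bxi_k})\mid\mathcal G_k\big]\le\exp(5a^2\|\bxi_k\|^2/n)
\]
for every $\mathcal G_k$-measurable $a$. By Chernoff's bound, the first inequality in (\ref{eq:good}) fails for given $i,k$ with probability at most $2e^{-\theta^2\eta^2n/20}=1/(100K)$.

Now fix $i,j$ and let $a=\theta\eta n/(5S)$. Let $\sum'$ run over those $l\in[j,k]$ with $\|\bxi_l\|\le S$. The two processes $\exp(\pm a\sum'\ip{\bu_i}{\bxi_l}-a\theta\sum'E_l)$ are supermartingales in $k$. By Ville's maximal inequality, $|\sum'\ip{\bu_i}{\bxi_l}|\le\theta(S+\sum'E_l)$ for all $k$, except with probability $2e^{-\theta^2\eta n/5}\le1/(100K)$. Each remaining term is at most $\theta E_l$ in absolute value by the first inequality. A union bound over these $10K$ events finishes the proof.
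\end{proof}

The last lemma concerns a ridge along which the direction of negative curvature keeps changing. For $s\in\mathbb R$ and $\y\in\mathbb R^3$, put $a_i(s)=s+2\pi i/3$ and
\begin{align}\label{eq:W}
W(s,\y)=\sum_{i=1}^3\big(1+4\cos a_i(s)\big)(1-\cos y_i).
\end{align}
For every $s$, some $i$ has $\cos a_i(s)\le-1/2$. Hence $\min_i\partial_{y_i}^2W\le-1/2$ whenever $\|\y\|_\infty\le1$.

\begin{lemma}\label{lem:ridge}
Let $\Lambda\ge5$ and $0<\mu\le1/6$. Let $\mathcal T$ be the set of $(s,\y)$ with $|y_i|\le Y_i(s):=e^{-\Lambda(5+4\sin a_i(s))}$ for all $i$. Suppose that $(s,\y)\in\mathcal T$, $\|\mathbf b\|\le e^{-9\Lambda}/10$, and
\[
(s',\y')=(s+\mu/\Lambda,\ \y)-\mu\nabla W(s,\y)+\mu\mathbf b .
\]
Then $(s',\y')\in\mathcal T$ and $s'\le s+2\mu/\Lambda$.
\end{lemma}
\begin{proof}
We have $e^{-9\Lambda}\le Y_i\le e^{-\Lambda}$. Thus $|\partial_sW|\le6e^{-2\Lambda}$, and $|s'-s-\mu/\Lambda|\le\mu/(20\Lambda)$. Write $a=a_i(s)$. Taylor's theorem gives
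\[
4\Lambda(\sin a_i(s')-\sin a)\le4\Lambda(s'-s)\cos a+2\Lambda(s'-s)^2\le4\mu\cos a+0.3\mu .
\]
So $Y_i(s')\ge Y_i(s)e^{-4\mu\cos a-0.3\mu}$. Next, $\sin y_i=qy_i$ with $q\in[0.98,1]$, and $1-\mu q(1+4\cos a)\ge0$. Therefore
\[
|y_i'|\le Y_i(s)\big(1-\mu(1+4\cos a)+0.1\mu+0.1\mu\big)\le Y_i(s)e^{-4\mu\cos a-0.8\mu}\le Y_i(s').\qedhere
\]
\end{proof}

\section{Proof for Theorem~\ref{thm:steer}}

Let $\ell=\log(8n)$ and take $p,\sigma,\kappa$ from Lemma~\ref{lem:bet}. Define $|\w|=\sum_b\|[\w]_b\|^p$. This function is subadditive, and $\|\w\|^p\le|\w|\le n^{1-p/2}\|\w\|^p$. With $\vartheta=\eta^pn^{1-p/2}$, it follows that
\begin{align}\label{eq:leak}
|\eta\w|\le\vartheta\|\w\|^p,\qquad |\eta\nabla f(\x')-\eta\nabla f(\x'')|\le\vartheta|\x'-\x''| .
\end{align}
The step size condition gives $\vartheta=(\eta\sqrt n)^pn^{1-p}\le e(c\ell^{-2})^p\le e^2\sqrt c\,\ell^{-2}$. We fix $c$ so that $\vartheta\le\kappa/32$. Put $q=1-\kappa/4$ and
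\[
T=\lceil6\kappa^{-1}\log(8/\omega^2)\rceil,\qquad J=\lceil\log_2(2nq^{-T})\rceil .
\]
Then $q^T\le1/8$, and $TJ$ satisfies the stated bound. Let $R=\|\x-\z\|+\|\nabla f(\x)\|$, so that $\|\nabla f(\z)\|\le R$.

{\bf Step 1: The ideal path.}
Set $\z_T^*=\z$, and let $\z_j^*$ solve $\z_j^*=\z_{j+1}^*+\eta\nabla f(\z_j^*)$. The solution exists by the contraction principle, since $\eta<1$. The algorithm does not know these points. By (\ref{eq:leak}),
\[
|\z_j^*-\z|\le|\z_{j+1}^*-\z|+\vartheta(R^p+|\z_j^*-\z|).
\]
Thus $R^p+|\z_j^*-\z|$ grows by a factor of at most $(1-\vartheta)^{-1}$ each time $j$ decreases. Hence $|\z_j^*-\z|\le Q:=R^pe^{\kappa T/16}$ for all $j$.

{\bf Step 2: One pass.}
Define the errors before and after a pass by
\[
\bar A=\max_{0\le j\le T}q^{-j}\E|\bar\x_j-\z_j^*|,\qquad A=\max_{0\le j\le T}q^{-j}\E|\x_j-\z_j^*| .
\]
We claim that $A\le Q+\bar A/2$. Since $\z_j^*=\z+\eta\sum_{i=j}^{T-1}\nabla f(\z_i^*)$, the planned path satisfies
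\begin{align}\label{eq:plan}
\E|\z_j-\z_j^*|\le\vartheta\bar A\sum_{i\ge j}q^i\le\bar Aq^j/8 .
\end{align}
Let $\w_j=\x_j-\z_j$. By the definition of the algorithm,
\[
[\w_{j+1}]_b=(1+\sigma e_{j,b})[\bv_j]_b,\qquad \bv_j=\w_j-\eta\big(\nabla f(\x_j)-\nabla f(\bar\x_j)\big).
\]
The $e_{j,b}$ are independent of $\bv_j$, and (\ref{eq:plan}) gives $\E|\x_j-\bar\x_j|\le\E|\w_j|+\frac98\bar Aq^j$. So Lemma~\ref{lem:bet} and (\ref{eq:leak}) yield
\begin{align}\label{eq:track}
\E|\w_{j+1}|\le(1-\kappa)\big(\E|\w_j|+\vartheta\E|\x_j-\bar\x_j|\big)\le\Big(1-\frac\kappa2\Big)\E|\w_j|+\frac\kappa{16}\bar Aq^j .
\end{align}
The pass starts at $\bar\x_T$, so
\[
\E|\w_0|\le\E|\bar\x_T-\z|+|\z-\z_0^*|+\E|\z_0^*-\z_0|\le Q+\bar A/4 .
\]
Induction with (\ref{eq:track}) gives $\E|\w_j|\le(Q+\bar A/4)q^j$. Adding (\ref{eq:plan}) proves the claim.

{\bf Step 3: All passes.}
Initially $\bar A\le(nR^p+Q)q^{-T}\le2nQq^{-T}$. After $J$ passes, $A\le2Q+2^{-J}\cdot2nQq^{-T}\le3Q$. The final point therefore satisfies
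\[
\E\|\x_T-\z\|^p\le3Qq^T\le3R^pe^{-3\kappa T/16}\le\omega^2R^p .
\]
Markov's inequality gives $\Pr(\|\x_T-\z\|>\omega R)\le\omega$. \qed

\section{Proof for Theorem~\ref{thm:first}}\label{app:first}

The hard function turns every kick into a backward push on one coordinate $t$. Noise that is strong enough to help pushes $t$ into a region of large gradient, and $t$ cannot return in time.

{\bf Step 1: The construction.}
The hypothesis forces $n\ge10$. Choose one coordinate from each block, and form five disjoint groups of $\lfloor n/5\rfloor$ chosen coordinates. Let $\bu_0,\dots,\bu_4$ be their normalized indicator vectors. These are orthonormal and satisfy the hypothesis of Lemma~\ref{lem:signs}. Write $(t,s,y_1,y_2,y_3)$ for the components of $\x$ along them, and $\z$ for the component orthogonal to all five.

To allow reuse in Appendix~\ref{app:second}, we keep two parameters, $\Lambda\in[1,n]$ and $\nu\in\{0,1\}$. Put $S=\Delta\Lambda^2/\epsilon\ge1$ and $r=(S^2+t^2+\|\z\|^2)^{1/2}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $D>0$, define
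\begin{align*}
\Psi(t,\z)&=\tfrac12\|\z\|^2(2+t/r),\\
F(t,s,\y)&=\sqrt{1+t^2}+\frac1\Lambda\int_s^\infty\chi(v-D)\,dv+\nu W(s,\y).
\end{align*}
For $j\le3$, the $j$-th derivatives of $t\|\z\|^2$ and $1/r$ have norms at most $Cr^{3-j}$ and $Cr^{-1-j}$. Also $r\ge1$. Hence one absolute constant $C_0\ge1$ bounds the second and third derivatives of both $\Psi$ and $F$. Set
\[
c_0=\frac1{3C_0},\quad \gamma=3\sqrt\epsilon,\quad \lambda=2C_0\gamma,\quad G=\gamma\lambda=18C_0\epsilon,\quad D=\frac{\Lambda\Delta}{2\gamma\lambda^2},
\]
and let
\[
f(\x)=c_0\Psi(t,\z)+\gamma\lambda^2F\big((t,s,\y)/\lambda\big).
\]
For small $\epsilon_0$ we have $\|\nabla^2f\|\le1/3+C_0\gamma\le1$ and $\|\nabla^3f\|\le1/3+1/2$. Since $\Psi\ge0$ and $W\ge-18$,
\[
f(\mathbf 0)-\inf f\le\gamma\lambda^2\big((D+1)/\Lambda+18\big)\le\Delta/2+C\epsilon^{3/2}\le\Delta .
\]
So Assumption~\ref{ass} holds. Take $K=\lfloor c\Delta\Lambda^2/(\eta\epsilon^2)\rfloor$, with $c$ so small that
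\begin{align}\label{eq:horizon}
\eta KG\le S/8,\qquad \gamma\eta K\le\Lambda D/4 .
\end{align}
For small $\epsilon_0$ we have $K\ge1$. As $\Lambda\le n$ and $\eta\ge n^{-1/2}$, the number $\theta$ in Lemma~\ref{lem:signs} is $O(\sqrt{\iota_n}/(\eta\sqrt n))$. The hypothesis of the theorem thus makes $\theta$ smaller than any prescribed absolute constant.

{\bf Step 2: Strong noise is irreversible.}

\begin{lemma}\label{lem:ratchet}
On the event (\ref{eq:good}), there is a $k_*\le K+1$ such that
\begin{enumerate}
\item[(a)] $|\sum_{l<k}\ip{\bu_i}{\bxi_l}|\le C\theta S$ for all $k<k_*$ and all $i$;
\item[(b)] $\|\nabla f(\x_k)\|>\epsilon$ for $k_*\le k\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiation gives $\nabla_\z f=c_0a\z$, where $a=2+\frac tr\big(1-\frac{\|\z\|^2}{2r^2}\big)\in[1,3]$. It also gives
\begin{align}\label{eq:push}
\partial_tf=P+\frac{Gt}{\sqrt{\lambda^2+t^2}},\qquad
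P=\frac{c_0\|\z\|^2(S^2+\|\z\|^2)}{2r^3}\in\Big[0,\frac{c_0\|\z\|}2\Big].
\end{align}
A subscript $k$ denotes the value at $\x_k$. Let $V_k=t_k-\eta P_k/2$. Then $V_0=0$ and
\begin{align}\label{eq:V}
V_{k+1}-V_k=\eta b_k+\ip{\bu_0}{\bxi_k}-\tfrac\eta2(P_k+P_{k+1}),\qquad |b_k|\le G .
\end{align}
Call step $k$ {\em central} if the interval between $V_k$ and $V_{k+1}$ meets $[-S,S]$. We claim that, for an absolute $c_1>0$, every central step satisfies
\begin{align}\label{eq:pay}
\tfrac\eta2(P_k+P_{k+1})\ge c_1E_k .
\end{align}

Let $Z=\max\{\|\z_k\|,\|\z_{k+1}\|\}$, attained at $j\in\{k,k+1\}$. The gradient step multiplies $\z_k$ by a number in $[0,1]$. So the $\z$-component of $\bxi_k$ has norm at most $2Z$. By the first part of (\ref{eq:good}), this component has at least half the norm of $\bxi_k$. Hence $\|\bxi_k\|\le4Z$.

Now (\ref{eq:V}) gives $|V_{k+1}-V_k|\le S+5Z$. For a central step this implies $|t_j|\le2S+6Z$, and so $r_j\le7(S+Z)$. By (\ref{eq:push}), $P_j\ge cZ^2/(S+Z)$. Together with $Z\ge\|\bxi_k\|/4$, this proves (\ref{eq:pay}).

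We may assume $\theta\le\min\{1/8,c_1/2\}$. If steps $j,\dots,k$ are all central, we sum (\ref{eq:V}) and apply (\ref{eq:good}), (\ref{eq:horizon}) and (\ref{eq:pay}). This gives
\begin{align}\label{eq:run}
V_{k+1}-V_j\le\frac S4-\frac{c_1}2\sum_{l=j}^kE_l .
\end{align}

Let $k_*$ be the first $k\le K$ with $V_k<-S$, or $K+1$ if there is none. By induction using (\ref{eq:run}) with $j=0$, we have $V_k\in[-S,S/4]$ for all $k<k_*$. The same inequality then gives $\sum_{l<k}E_l\le3S/c_1$. So (a) follows from (\ref{eq:good}).

We next show that $V_k<-S/2$ for $k_*\le k\le K$. Otherwise, let $k+1>k_*$ be the first index at which this fails, and let $j\le k$ be the last index with $V_j<-S$. Steps $j,\dots,k$ are all central. So (\ref{eq:run}) gives $V_{k+1}<-3S/4$, a contradiction.

Finally, suppose that $k_*\le k\le K$ and $\|\nabla f(\x_k)\|\le\epsilon$. Then $c_0\|\z_k\|\le\epsilon$, so $P_k\le\epsilon/2$. Hence $t_k\le-S/2+\epsilon/4\le-\lambda$. By (\ref{eq:push}), $\partial_tf(\x_k)\le\epsilon/2-G/2<-\epsilon$. This contradiction proves (b).
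\end{proof}

{\bf Step 3: Weak noise does not help.}
Take $\Lambda=1$ and $\nu=0$, and work on the event (\ref{eq:good}). Here $S/\lambda=36C_0D$. For $k<k_*$, Lemma~\ref{lem:ratchet}(a) and (\ref{eq:horizon}) give
\[
s_k/\lambda\le\gamma\eta K+C\theta S/\lambda\le D
\]
once $\theta$ is small. Thus $|\partial_sf(\x_k)|=G>\epsilon$. Lemma~\ref{lem:ratchet}(b) covers the remaining $k\le K$. \qed

\medskip
To obtain a Lipschitz example, multiply $\Psi$ by $\chi(\|(t,\z)\|/R-1)$ with $R\ge1$. This changes its derivative bounds by an absolute factor, which can be included in $C_0$. For a given Gaussian rule and large $R$, the first $K$ iterates remain in the unchanged region with probability arbitrarily close to one.

\section{Proof for Theorem~\ref{thm:acc}}\label{app:acc}

Put $\Pi=e^{\iota_d}$, $\gamma=\sqrt\epsilon/4$ and $m=\lceil C_1\iota_d/\sqrt\gamma\rceil$, where $C_1$ is a large absolute constant. The rule runs an outer algorithm for at most $20\Delta/\gamma^3+1\le\Pi^4$ rounds.

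{\bf Step 1: Gradients and Hessian-vector products.}
When the outer algorithm needs the gradient at a point, the rule steers to that point and returns the gradient where it lands. There will be $\Pi^{O(1)}$ calls, at points of norm $\Pi^{O(1)}$, and these exponents do not depend on the accuracy. Also $\|\nabla f(\mathbf 0)\|\le\sqrt{2\Delta}$.

Let $h=\Pi^{-C_2}$, where the absolute constant $C_2$ is chosen after $C_1$. Apply Theorem~\ref{thm:steer} with $\omega=h^2\Pi^{-O(1)}$. With probability at least $0.95$, every call lands within $h^2$ of its target, and we work on this event. Each call takes $O(\iota_d^2\log^2(8n))$ iterations.

Consider a round that starts at a stored point $\x$ with $f(\x)\le f(\mathbf 0)$. Write $\g=\nabla f(\x)$ and $\bH=\nabla^2f(\x)$, so that $\|\g\|\le\sqrt{2\Delta}$. The difference quotient of the answers at $\x+h\y$ and $\x$ equals $\bH\y$ up to an error $h(2+\|\y\|^2)$.

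Let $\A=\I-(\bH+\tau\I)/2$ with $\tau\in\{\gamma,2\gamma\}$. We can run the recurrence $\y_{j+1}=2\A\y_j-\y_{j-1}+\mathbf r_j$ from $\y_{-1}=\mathbf 0$, with errors $\|\mathbf r_j\|\le h(2+\|\y_j\|^2)$. Its solution is
\begin{align}\label{eq:cheb}
\y_j=U_j(\A)\y_0+\sum_{i<j}U_{j-1-i}(\A)\mathbf r_i ,
\end{align}
where $U_j$ is the Chebyshev polynomial of the second kind. We use three standard facts:
\begin{list}{\labelitemi}{\leftmargin=1em}
\item $|U_j|\le j+1$ on $[-1,1]$.
\item For $a\ge1$, $U_j(a)$ increases with $j$ and is at least $(a+\sqrt{a^2-1})^j$.
\item For $|a|\le1$ and $0<\varrho<1$, $\sum_{j\ge0}\varrho^jU_j(a)=(1+\varrho^2-2\varrho a)^{-1}$.
\end{list}

{\bf Step 2: Curvature test.}
Take $\tau=\gamma$, and let $\y_0$ be a fresh uniform unit vector. Run the recurrence up to $j=m$, stopping if $\|\y_j\|>Y:=4(m+1)/\sqrt\gamma$. For large $C_2$, the errors incurred satisfy $\sum_i\|\mathbf r_i\|\le\Pi^{-8}$.

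Suppose that the test stops at $\y_j$. By (\ref{eq:cheb}), the part of $\y_j$ in the eigenspaces of $\bH$ with eigenvalues at least $-\gamma$ has norm at most $2(m+1)$. Hence
\[
\y_j^T\bH\y_j\le-\gamma\|\y_j\|^2+8(m+1)^2\le-\gamma\|\y_j\|^2/2 .
\]
End the round at $\x^+=\x\pm\gamma\y_j/\|\y_j\|$, choosing the sign so that the step has nonpositive inner product with the computed gradient. Then
\[
f(\x^+)-f(\x)\le\gamma h^2-\gamma^3/4+\gamma^3/6\le-\gamma^3/20 .
\]

Now suppose that $\bH$ has a unit eigenvector $\bv$ with eigenvalue below $-2\gamma$. Its eigenvalue for $\A$ is at least $1+\gamma/2$. We have $|\ip{\bv}{\y_0}|\ge\Pi^{-7}$ except with probability $\Pi^{-7}\sqrt d\le\Pi^{-6}$. If this holds and the test has not stopped earlier, then (\ref{eq:cheb}) gives
\[
|\ip{\bv}{\y_m}|\ge(1+\sqrt\gamma)^m(\Pi^{-7}-\Pi^{-8})>Y
\]
for large $C_1$. So, with probability at least $0.98$, every round in which the test does not stop has $\bH\succeq-2\gamma\I$.

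{\bf Step 3: Regularized Newton step.}
If the test does not stop, take $\tau=2\gamma$, so that $\mathbf 0\preceq\A\preceq\I$. Let $\varrho\in(0,1)$ solve $(1-\varrho)^2=\varrho\gamma$. Then $1-\varrho\ge\sqrt{\gamma/2}$ and $(1+\varrho^2)\I-2\varrho\A=\varrho(\bH+3\gamma\I)$. Therefore
\[
\s:=-(\bH+3\gamma\I)^{-1}\g=-\sum_{j\ge0}\varrho^{j+1}U_j(\A)\g .
\]
Run the recurrence with $\y_0$ equal to minus the computed gradient. For large $C_2$, induction on (\ref{eq:cheb}) gives $\|\y_j\|\le(m+1)(\|\g\|+1)$ for $j\le m$. For large $C_1$ and $C_2$, the sum $\sum_{j\le m}\varrho^{j+1}\y_j$ is then within $\Pi^{-5}$ of $\s$. Project this sum onto the ball of radius $\gamma$ and add the result to $\x$ to get $\x^+$. Thus $\|\x^+-\x-\hat\s\|\le\Pi^{-5}$, where $\hat\s$ is the projection of $\s$.

If $\|\s\|\ge\gamma$, then $\|\hat\s\|=\gamma$ and $\ip{\g}{\hat\s}\le-\hat\s^T(\bH+3\gamma\I)\hat\s$. Hence
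\[
f(\x+\hat\s)-f(\x)\le-\tfrac12\hat\s^T\bH\hat\s-3\gamma^3+\gamma^3/6\le-\tfrac{11}6\gamma^3,
\]
and so $f(\x^+)\le f(\x)-\gamma^3$. If $\|\s\|<\gamma$, then $\|\nabla f(\x+\s)\|\le3\gamma^2+\gamma^2/2$ and $\nabla^2f(\x+\s)\succeq-3\gamma\I$. As $\epsilon=16\gamma^2$, every point within $h^2$ of $\x^+$ is then an $\epsilon$-SOSP.

Each round ends by steering to $\x^+$, which becomes the next stored point. So each round either lowers $f$ at the stored point by $\gamma^3/20$ or visits an $\epsilon$-SOSP. The first outcome can occur at most $20\Delta/\gamma^3$ times. Each round makes $O(m)$ calls, which gives the stated number of iterations. \qed

\section{Proof for Theorem~\ref{thm:second}}\label{app:second}

Put $\Lambda=\frac1{10}\log\Xi$, which is at most $n$. If $\Lambda$ is below a large absolute constant, Theorem~\ref{thm:first} already gives the claim. Otherwise, use the function of Appendix~\ref{app:first} with this $\Lambda$ and with $\nu=1$, and work on the event (\ref{eq:good}). By Lemma~\ref{lem:ratchet}(b), it suffices to treat $k<k_*$.

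Let $\mathbf N_k=\lambda^{-1}\sum_{l<k}(\ip{\bu_i}{\bxi_l})_{i=1}^4$. Lemma~\ref{lem:ratchet}(a) gives
\[
C_0\|\mathbf N_k\|\le C\theta S/\lambda\le C\Lambda^2/\Xi=C\Lambda^2e^{-10\Lambda}\le e^{-9\Lambda}/10 .
\]
Set $\mathbf X_k=(s_k,\y_k)/\lambda-\mathbf N_k$ and $\mu=\gamma\eta\le1/6$. Then $\mathbf X_0=\mathbf 0\in\mathcal T$ and
\[
\mathbf X_{k+1}=\mathbf X_k-\mu\nabla_{s,\y}F(\mathbf X_k+\mathbf N_k),
\]
where $\nabla_{s,\y}F$ is $C_0$-Lipschitz and does not depend on $t$. While the first coordinate of $\mathbf X_k$ is at most $D$, this is a step of the form in Lemma~\ref{lem:ridge}. By induction and (\ref{eq:horizon}), $\mathbf X_k$ lies in $\mathcal T$ and its first coordinate is at most $2\mu k/\Lambda\le D/2$.

It follows that $\|\y_k/\lambda\|_\infty\le e^{-\Lambda}+\|\mathbf N_k\|\le1$. By the observation after (\ref{eq:W}), some $i$ has $\partial_{y_i}^2f(\x_k)\le-\gamma/2<-\sqrt\epsilon$. So $\x_k$ is not an $\epsilon$-SOSP. \qed

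\section{Proofs for Proposition~\ref{prop:iso} and Theorem~\ref{thm:all}}\label{app:iso}

Put $\gamma=\sqrt\epsilon$, $T=\lceil C\log(8d/(\eta\epsilon))/(\eta\gamma)\rceil$ and $\sigma=\gamma/(100T\sqrt d)$. Choose $C\ge1$ so large that $\sigma(1+\eta\gamma/2)^{T-1}>\gamma/2$.

{\bf Step 1: Negative curvature forces movement.}
Condition on the past up to $\x_k$, and suppose that $\bv^T\nabla^2f(\x_k)\bv\le-\gamma$ for a unit vector $\bv$. We claim that the next $T$ steps have total length greater than $\gamma/4$ with probability at least $1/4$.

Suppose not. Consider a second run $\x_j'$ with the same noise, except that $\bxi_k$ is reflected in $\bv^\perp$. The two runs have the same law, and $\Pr(|\ip{\bxi_k}{\bv}|\ge\sigma/2)>0.6$. So, with positive probability, this last event holds and both paths have length at most $\gamma/4$. Work on this intersection.

Let $\w_j=\x_j-\x_j'$ and $\bH_j=\int_0^1\nabla^2f(\x_j'+t\w_j)\,dt$. Then $\w_{k+1}$ is parallel to $\bv$ and has norm at least $\sigma$. For $j>k$ we have $\w_{j+1}=(\I-\eta\bH_j)\w_j$. The length bounds give $\sum_{j=k}^{k+T-1}\|\bH_{j+1}-\bH_j\|\le\gamma/4$.

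For $\mathbf B=\I-\eta\bH_j\succeq\mathbf 0$, Chebyshev's sum inequality gives
\[
(\w^T\mathbf B^3\w)(\w^T\w)\ge(\w^T\mathbf B^2\w)(\w^T\mathbf B\w).
\]
Thus multiplication by $\mathbf B$ does not increase the Rayleigh quotient of $\bH_j$. Only the changes in $\bH_j$ can increase it, so $\w_j^T\bH_j\w_j\le-\gamma\|\w_j\|^2/2$ for $k<j\le k+T$. Hence $\|\w_{j+1}\|\ge(1+\eta\gamma/2)\|\w_j\|$, and $\|\w_{k+T}\|>\gamma/2$. This contradicts the length bounds and proves the claim.

{\bf Step 2: Counting.}
Let $K=\lceil2000T^2\eta\Delta/\epsilon\rceil\ge T$. Smoothness gives $\E f(\x_{k+1})\le\E f(\x_k)-\frac\eta2\E\|\nabla f(\x_k)\|^2+d\sigma^2/2$. Summing, we obtain
\[
\mathcal E:=\sum_{k<2K}\E\|\x_{k+1}-\x_k\|^2=\sum_{k<2K}\big(\eta^2\E\|\nabla f(\x_k)\|^2+d\sigma^2\big)\le2\eta\Delta+4Kd\sigma^2 .
\]
If $\x_k$ violates the curvature condition, then by Step 1 and Cauchy--Schwarz, the next $T$ squared step lengths have conditional expected sum at least $\gamma^2/(64T)$. Each step lies in at most $T$ such windows. If $\x_k$ violates the gradient condition, the next squared step length has conditional mean at least $\eta^2\epsilon^2\ge\gamma^2/T^2$. Therefore
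\[
\sum_{k<K}\Pr(\x_k\text{ is not an $\epsilon$-SOSP})\le65T^2\mathcal E/\gamma^2\le(0.065+0.026)K<K/10 .
\]
So some $\x_k$ with $k<K$ is an $\epsilon$-SOSP with probability at least $0.9$. This proves Proposition~\ref{prop:iso}. \qed

\medskip
The first case of Theorem~\ref{thm:all} is Theorem~\ref{thm:acc} with $n=d$. The second follows from Theorem~\ref{thm:first} and Proposition~\ref{prop:iso}, because $1/\eta\le\sqrt d$. In the third case, $d\ge\epsilon_0^{-12}$ is large and $\iota_d=O(\log d)$. Moreover, $\eta\sqrt d\ge d^{1/4}$ and $\Delta/\epsilon^{3/2}\le d^{1/8}$. So Theorem~\ref{thm:second} applies with $\Xi\ge d^{1/8}/\sqrt{\iota_d}$, and its bound matches that of Proposition~\ref{prop:iso}. \qed

\end{document}
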